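\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive Synchronization Accelerates Distributed Primal-Dual Dynamics to the Centralized Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed primal-dual dynamics in which every edge of the network adapts its own coupling weight. Local costs may be nonconvex if their sum is strongly convex, and the local convex constraints need only Slater's condition. The adaptive dynamics of Bansode, Kosaraju, Wagh, Pasumarthy and Singh is proved to converge with bounded weights for all adaptive gains, without time-scale separation. From a generic initial state, its algebraic connectivity grows exponentially in the gain. Large gains then give every rate below that of the centralized dynamics, with a prefactor independent of the gain. If the costs are $C^2$ and no constraint is active, an explicit finite gain gives the centralized exponent itself. No weight law can guarantee more. A modified law removes the conditions on the gain and the initial state: it achieves any prescribed rate below the centralized one with bounded weights, and uses no information on the graph or the smoothness of the costs. The worst-case $L_2$-gain of the original dynamics is also determined.
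\end{abstract}

\section{Introduction}
In consensus-based distributed optimization, the agents of a network minimize the sum of their private costs under private constraints, and communicate only with their neighbors. A standard continuous-time method applies the primal-dual dynamics of \cite{arrow} to a Lagrangian in which the graph Laplacian encodes agreement \cite{wang,yi}. With fixed coupling weights, this distributed primal-dual dynamics (DPDD) is limited by the network. On a path of $n$ agents its rate can be $O(n^{-4})$, and it can diverge when a local cost is nonconvex (Section \ref{examples}). Large weights cure both defects, but the required size depends on quantities that no agent knows.

Bansode et al.\ \cite{source} proposed to let each edge raise its weight according to the disagreement of its endpoints and the derivative of that disagreement. They call the result the adaptively synchronized distributed primal-dual dynamics (ADPDD). The present paper determines how much acceleration this mechanism can guarantee, and shows how to obtain that acceleration without tuning to the network.

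\subsection{Relevant literature and contributions}
The main results of \cite{source} assume that every local cost is strongly convex. They state asymptotic convergence (Propositions 2.7 and 2.8 there) and an exponential rate $\lambda_{\min}(\nabla^2f)+\lambda_2(L)$ for the primal subsystem, with frozen dual input and slowly moving weights (Proposition 2.11 there). The storage-function computations in \cite{source} omit the variation of the Laplacian, and Proposition \ref{sharp} below shows that the stated rate is too large. No result of \cite{source} is therefore used here.

The closest results on rates concern fixed gains and unconstrained problems. Lee and Shim \cite{leeshim} allow nonconvex local costs with a strongly convex sum, and show that sufficiently strong proportional-integral coupling approaches the centralized rate. Li, Antsaklis and Lin \cite{lal} prove exponential convergence on digraphs for such costs, under a gain condition involving the connectivity and the constants of the costs. Adaptive couplings, which come from the synchronization literature \cite{delellis,shafi}, avoid such conditions in \cite{liding,yue}, as do the funnel couplings of \cite{funnel}. The guarantees of these optimization algorithms are asymptotic.

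With nonlinear inequality constraints, semi-global exponential stability is known for an augmented dynamics under linear independence of the active gradients \cite{tang}, and for a discrete-time distributed algorithm analyzed by time-scale separation \cite{ren}. For polyhedral constraints, error bounds replace rank conditions in \cite{ozaslan,liuhu}. To the author's knowledge, no earlier result combines exponential convergence, nonconvex local costs, inequality constraints, bounded weights and the absence of global information.

Several tools are borrowed. The comparison with an averaged system is the blended dynamics viewpoint of \cite{leeshim}. Primal-dual cross terms in storage functions are used in \cite{quli,tang,lal}, and Hoffman's bound in \cite{ozaslan}. The modified dynamics takes its integral action from \cite{kia}. Exponentially weighted adaptation, with an exponent that decreases as the gain grows, comes from high-gain adaptive control \cite{logemann,ilchmann}.

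Let $\rho_c$ be the rate of the centralized primal-dual dynamics (Definition \ref{rate}). The contributions are the following.
\begin{enumerate}
\item The unmodified ADPDD converges with bounded weights for all gains and initial states, even with nonconvex local costs. With convex local costs, the convergence is always exponential. Unique multipliers and strict complementarity are not needed (Propositions \ref{conv} and \ref{convexp}).
\item From a generic initial state, a gain $d$ produces algebraic connectivity $\ee^{\Theta(d)}$ (Proposition \ref{growth}). For every $\rho<\rho_c$ and all large $d$, the bound $\norm{x(t)-x^*}\le C\ee^{-\rho t}$ holds for all $t\ge0$, with $C$ independent of $d$ (Theorem \ref{accel}).
\item With $C^2$ costs and no active constraint, an explicit finite gain gives an exponent of at least $\rho_c$ (Theorem \ref{exact}). No weight law can guarantee a larger one (Proposition \ref{sharp}).
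\item A modified law with a parameter $\rho\in[0,\rho_c)$ has an exponent larger than $\rho$ and bounded weights, for every gain, initial state and connected graph. With $\rho=0$ it converges exponentially without any prior information (Theorem \ref{presc}).
\item The worst-case $L_2$-gain of the ADPDD is $1/\mu$, where $\mu$ is the convexity modulus of the average cost, whatever the adaptive gain (Proposition \ref{robust}).
\end{enumerate}

\subsection{Notations and preliminaries}
Norms are Euclidean or spectral, and $u_+=\max\{u,0\}$. The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected, with $n\ge2$ nodes. Sums over $\mathcal E$ count each edge once. For $x=(x_1,\dots,x_n)\in\R^{nl}$, put $e_{iq}=x_i-x_q$ and $\norm e^2=\sum_{\mathcal E}\norm{e_{iq}}^2$.

Given weights $a_{iq}=a_{qi}>0$, the symbol $L$ denotes the Kronecker product of the weighted Laplacian with $I_l$. Thus $x^TLx=\sum_{\mathcal E}a_{iq}\norm{e_{iq}}^2$. The kernel of $L$ is the consensus subspace $\mathcal C$, its smallest positive eigenvalue is $\lambda_2(L)$, and its pseudoinverse is $L^\dagger$. Let $\Pi$ be the orthogonal projector onto $\mathcal C^\perp$, and write $\xi=\Pi x$ and $\bar x=x-\xi$. If $\lambda_{\mathcal G}$ is the value of $\lambda_2$ for unit weights, then
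\[
\lambda_{\mathcal G}\norm\xi^2\le\norm e^2\le n\norm\xi^2,\qquad \norm{I+L}\le2\Lambda,\quad\text{where }\Lambda=1+\textstyle\sum_{\mathcal E}a_{iq}.
\]

For $\theta\ge0$, the vector $[u]^+_\theta$ has entry $u_j$ if $\theta_j>0$ or $u_j>0$, and entry $0$ otherwise. Hence
\begin{equation}\label{proj}
(\theta-\theta')^T[u]^+_\theta\le(\theta-\theta')^Tu\qquad\text{for all }\theta'\ge0.
\end{equation}
Solutions are locally absolutely continuous, and differential relations hold almost everywhere. A Lipschitz vector field projected on a convex polyhedron has a unique forward solution from each point \cite{nagurney,cherukuri}. By truncation, a locally Lipschitz field has a unique maximal solution, which can end in finite time only if it is unbounded. Hoffman's bound \cite{hoffman} states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system.

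Section \ref{main} formulates the problem and then treats stability, acceleration and robustness. Section \ref{examples} gives applications, and Section \ref{concl} concludes.

\section{Problem formulation and main results}\label{main}
\subsection{Distributed optimization}
Consider
\begin{equation}\label{problem}
\min_{x\in\R^{nl}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad x\in\mathcal C,\quad g_j(x)\le0,\ \ j=1,\dots,m.
\end{equation}
Each $g_j$ belongs to one agent and depends only on that agent's variable. The case $m=0$ is allowed. The following assumption holds throughout.

\begin{assumption}\label{ass}
Each $\nabla f_i$ is $\kappa$-Lipschitz, and $\bar f=\frac1n\sum_if_i$ is $\mu$-strongly convex on $\R^l$, with $\mu>0$. Each $g_j$ is convex with a locally Lipschitz gradient, and $g(x)<0$ for some $x\in\mathcal C$.
\end{assumption}

Let $x^*=\mathbf 1\otimes y^*$ be the unique solution and put $\tx=x-x^*$. Let $G$ be the Jacobian of $g$, and define
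\[
p(x,\theta)=\nabla f(x)+G(x)^T\theta,\qquad s(\theta)=-\theta^Tg(x^*).
\]
By Slater's condition, the multiplier set
\[
\Theta=\{\theta\ge0:\ s(\theta)=0,\ p(x^*,\theta)\in\mathcal C^\perp\}
\]
is nonempty and compact. Constraint $j$ is \emph{active} if $g_j(x^*)=0$. Split $p=r+\Delta$, where
\[
r(\theta)=\nabla f(x^*)+\sum_{j\text{ active}}\theta_j\nabla g_j(x^*).
\]
Inactive multipliers are bounded by a multiple of $s$, and active constraints vanish at $x^*$. Therefore, if $(x,\theta)$ stays in a bounded set and $\dot\theta=[g(x)]^+_\theta$, then
\begin{equation}\label{basic}
\norm r+s\le C,\qquad\norm\Delta\le C(\norm\tx+s),\qquad\norm{\dot r}\le C\norm\tx,
\end{equation}
where $C$ depends only on the problem and on that set.

\subsection{Adaptively synchronized dynamics and the centralized rate}
The ADPDD of \cite{source} is
\begin{equation}\label{adpdd}
\begin{aligned}
\dot x&=-p(x,\theta)-Lx-L\alpha,\qquad\dot\alpha=Lx,\qquad\dot\theta=[g(x)]^+_\theta,\\
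\dot a_{iq}&=d_{iq}\big(\norm{e_{iq}}^2+\norm{\dot e_{iq}}^2\big),
\end{aligned}
\end{equation}
where $L$ is formed from the current weights and the gains $d_{iq}$ are positive. An initial state consists of arbitrary $x(0)$ and $\alpha(0)$, together with $\theta(0)\ge0$ and $a_{iq}(0)>0$. Freezing the weights gives the DPDD.

The benchmark is the primal-dual dynamics of \eqref{problem} with consensus imposed exactly:
\begin{equation}\label{central}
\dot x=-(I-\Pi)p(x,\theta),\qquad\dot\theta=[g(x)]^+_\theta,\qquad x\in\mathcal C.
\end{equation}
Without constraints, this is the gradient flow $\dot y=-\nabla\bar f(y)$. Put $Z_c=\{x^*\}\times\Theta$.

\begin{definition}\label{rate}
The \emph{centralized rate} $\rho_c$ is the supremum of the numbers $\sigma$ with the following property. For each bounded set of initial states there is $\Gamma$ such that the solutions $z=(x,\theta)$ of \eqref{central} satisfy $\dist(z(t),Z_c)\le\Gamma\ee^{-\sigma t}\dist(z(0),Z_c)$ for all $t\ge0$. The \emph{exponent} of a trajectory is $\chi=\liminf_{t\to\infty}\big(-t^{-1}\log\norm{\tx(t)}\big)$.
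\end{definition}

\subsection{Passivity based stability analysis}
\subsubsection{Boundedness of the state}
The first lemma bounds the shortage of passivity of the costs and records the passivity of the constraints. Its first inequality is essentially \cite[Theorem 1(ii)]{lal}.

\begin{lemma}\label{diss}
Let $0<\nu<\mu$ and $K=(\mu+\kappa^2/(\mu-\nu))/\lambda_{\mathcal G}$. For all $x$, $\theta\ge0$ and $\theta^*\in\Theta$,
\begin{align}
\tx^T(\nabla f(x)-\nabla f(x^*))&\ge\nu\norm\tx^2-K\norm e^2,\label{cost}\\
\tx^T(G(x)^T\theta-G(x^*)^T\theta^*)-(\theta-\theta^*)^T[g(x)]^+_\theta&\ge s(\theta).\label{constr}
\end{align}
\end{lemma}
\begin{proof}
The left side of \eqref{cost} equals
\[
(\bar x-x^*)^T(\nabla f(\bar x)-\nabla f(x^*))+(\bar x-x^*)^T(\nabla f(x)-\nabla f(\bar x))+\xi^T(\nabla f(x)-\nabla f(x^*)).
\]
This is at least $\mu\norm\tx^2-\mu\norm\xi^2-2\kappa\norm\tx\norm\xi$, and Young's inequality gives \eqref{cost}. By convexity, $\theta^TG(x)\tx\ge\theta^Tg(x)+s(\theta)$ and $\theta^{*T}G(x^*)\tx\le\theta^{*T}g(x)$. Together with \eqref{proj}, these give \eqref{constr}.
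\end{proof}

The weights compensate for the shortage through the storage function
\[
W=\sum_{\mathcal E}\frac{(2K-a_{iq})_+^2}{4d_{iq}}.
\]
Any law with $\dot a_{iq}\ge d_{iq}\norm{e_{iq}}^2$ satisfies
\begin{equation}\label{W}
\dot W\le-\sum_{\mathcal E}(K-a_{iq}/2)_+\norm{e_{iq}}^2\le\tfrac12x^TLx-K\norm e^2.
\end{equation}
The equilibrium value of $\alpha$ moves with the weights, but its path has finite length however large they become. Indeed, $\dot L\succeq0$ gives $\ddt L^\dagger=-L^\dagger\dot LL^\dagger\preceq0$, so that
\begin{equation}\label{bv}
\int_\tau^t\norm{\ddt L^\dagger}\le\tr L(\tau)^\dagger\qquad(t\ge\tau).
\end{equation}
Fix $\theta^*\in\Theta$ and put $p^*=p(x^*,\theta^*)$. Take $\nu=\mu/2$ unless stated otherwise, and define
\begin{gather*}
\beta=\Pi\alpha+L^\dagger p^*,\qquad V=\tfrac12\big(\norm\tx^2+\norm\beta^2+\norm{\theta-\theta^*}^2\big)+W,\\
\Phi=\norm{p^*}\tr L(0)^\dagger,\qquad B=\sqrt{2V(0)}+\Phi.
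\end{gather*}

\begin{proposition}\label{bounded}
On the maximal interval of a solution of \eqref{adpdd},
\[
2V\le B^2\qquad\text{and}\qquad\int\big(\nu\norm\tx^2+s+\tfrac12x^TLx\big)\le B^2.
\]
\end{proposition}
\begin{proof}
Since $p^*\in\mathcal C^\perp$, one has $\dot x=-(p-p^*)-Lx-L\beta$ and $\dot\beta=Lx+(\ddt L^\dagger)p^*$. Lemma \ref{diss} and \eqref{W} give
\begin{equation}\label{Vdot}
\dot V\le-\nu\norm\tx^2-s-\tfrac12x^TLx+\varphi\sqrt{2V},\qquad\varphi=\norm{(\ddt L^\dagger)p^*}.
\end{equation}
By \eqref{bv}, $\int\varphi\le\Phi$, and so $\sqrt{2V}\le B$. Integrating \eqref{Vdot} bounds the stated integral by $V(0)+B\Phi\le B^2$.
\end{proof}

Since $(I-\Pi)\alpha$ is constant, $x$, $\alpha$ and $\theta$ are bounded. The number $B$ is nonincreasing in each gain. In the analysis of \eqref{adpdd}, positive constants $C$ and $c$ may depend on the problem, the initial state, any chosen rates, and a positive lower bound on the gains. \emph{They do not otherwise depend on the gains, or on time.} For example, \eqref{basic} and Proposition \ref{bounded} give $\int\norm\Delta^2\le C$.

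\subsubsection{Boundedness of the weights and convergence}
The term $\norm{\dot e_{iq}}^2$ is quadratic in the weights, so even finite escape has to be excluded.

\begin{proposition}\label{conv}
Every solution of \eqref{adpdd} exists for all $t\ge0$ and satisfies
\[
\Lambda(t)\le\Lambda(0)\exp\big(C\max_{\mathcal E}d_{iq}\big).
\]
The weights have finite limits $a^\infty_{iq}$, with Laplacian $L_\infty$. The state $(x,\alpha,\theta)$ converges to a point $(x^*,\alpha^\infty,\theta^\infty)$ with $\theta^\infty\in\Theta$ and $p(x^*,\theta^\infty)+L_\infty\alpha^\infty=0$.
\end{proposition}
\begin{proof}
Put $R=r+L\alpha$ and $M=(I+L)^{-1}$. Then $\dot x=-R-Lx-\Delta$, and $MR=M(r-\alpha)+\alpha$ has norm at most $C$. Differentiation gives
\[
\ddt(\tx^TMR)=-R^TMR-(Lx+\Delta)^TMR+\tx^T\big(\dot M(r-\alpha)+M\dot r+LMLx\big).
\]
Since $LML\preceq L$ and $M\preceq I$, Young's inequality and \eqref{basic} yield
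\[
\ddt(\tx^TMR)\le-\tfrac12R^TMR+2x^TLx+\norm\Delta^2+C\norm\tx^2+C\norm{\dot M}.
\]
Here $\dot M=-M\dot LM\preceq0$, so $\int\norm{\dot M}\le\tr M(0)$. Therefore
\begin{equation}\label{RMR}
\int R^TMR\le C.
\end{equation}
Next, $\norm R^2\le2\Lambda R^TMR$ and $\norm{Lx}^2\le2\Lambda x^TLx$. Writing $\bar d=\max_{\mathcal E}d_{iq}$, one obtains
\[
\dot\Lambda\le n\bar d\,(\norm\tx^2+\norm{\dot x}^2)\le C\bar d\,\Lambda\big(R^TMR+x^TLx+\norm\tx^2+\norm\Delta^2\big).
\]
The last factor has integral at most $C$. This proves the bound on $\Lambda$, and hence global existence and convergence of the nondecreasing weights.

All velocities are now bounded. The integrable functions $\norm\tx^2$, $\norm R^2$ and $s$ are thus Lipschitz in time, so they tend to zero. A cluster point $(\alpha^\infty,\theta^\infty)$ therefore satisfies $s(\theta^\infty)=0$ and $p(x^*,\theta^\infty)=r(\theta^\infty)=-L_\infty\alpha^\infty$. In particular, $\theta^\infty\in\Theta$.

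Now form $V$ with $\theta^*=\theta^\infty$. By \eqref{Vdot}, $\dot V$ has an integrable upper bound, so $V$ converges. So does $W$. The difference $V-W$ tends to zero along a sequence of times, and hence tends to zero. This proves convergence of the state.
\end{proof}

\subsection{Exponential stability of the limiting dynamics}
Rates will be obtained by comparison with the system
\begin{equation}\label{aux}
\dot x=-Pp(x,\theta)-Nx-N\alpha+u_1,\qquad\dot\alpha=Nx+u_2,\qquad\dot\theta=[g(x)+u_3]^+_\theta,
\end{equation}
with a continuous input $u$, in two cases.
\begin{itemize}
\item[(C)] Centralized: $x,u_1\in\mathcal C$, $P=I-\Pi$, $N=0$, and $\alpha$ is absent.
\item[(F)] Frozen: $P=I$, every $f_i$ is convex, and $N$ is the matrix $L$ for some constant positive weights.
\end{itemize}
Let $z$ be the state and $S_t$ the flow for $u=0$. Let $\delta(z)$ be the distance to the nonempty polyhedron of equilibria
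\[
Z=\{z:\ x=x^*,\ \theta\ge0,\ s(\theta)=0,\ Pr(\theta)+N\alpha=0\}.
\]
In case (C), $Z=Z_c$.

\begin{lemma}\label{flow}
In both cases, let $\mathcal B$ be a bounded set of states.
\begin{itemize}
\item[(a)] The flow $S_t$ is nonexpansive. There are $\Gamma,\sigma'>0$ such that $\delta(S_tz)\le\Gamma\ee^{-\sigma't}\delta(z)$ for $z\in\mathcal B$ and $t\ge0$.
\item[(b)] For any such pair $\Gamma,\sigma'$ and any $\sigma\in(0,\sigma')$, there are $C_0$ and a Lipschitz function $U$ with $\delta\le U\le C_0\delta$ such that $\dot U\le-\sigma U+C_0\norm u$ along solutions of \eqref{aux} that stay in $\mathcal B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ be a solution with input $u$ and $z'$ a solution with input $0$. The function $f$ is convex on the space in which $x$ evolves. Convexity of $f$ and $g$, together with \eqref{proj}, gives $\frac12\ddt\norm{z-z'}^2\le(z-z')^Tu$. Thus $S_t$ is nonexpansive, and
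\begin{equation}\label{incr}
\norm{z(t+h)-S_hz(t)}\le\int_t^{t+h}\norm u.
\end{equation}

(a) Unforced solutions from $\mathcal B$ stay in a bounded set, so \eqref{basic} applies. In both cases,
\[
\tx^T(\nabla f(x)-\nabla f(x^*))+x^TNx\ge c\norm\tx^2.
\]
In case (C) this is \eqref{cost} with $e=0$. In case (F) the left side of \eqref{cost} is nonnegative, so it is at least $\epsilon$ times the right side for every $\epsilon\in(0,1]$. It suffices to take $\epsilon K$ below the smallest weight.

The gradient of $\delta^2/2$ is the difference between $z$ and its nearest point in $Z$. Applying \eqref{constr} at that point gives $\frac12\ddt\delta^2\le-c\norm\tx^2-s$. Put $R_0=Pr+N\alpha$. Then $\dot x=-R_0-P\Delta-N\tx$ and $\norm{\dot R_0}\le C\norm\tx$. Since $s^2\le Cs$,
\[
\ddt(\tx^TR_0)\le-\tfrac12\norm{R_0}^2+C(\norm\tx^2+s).
\]
Also $|\tx^TR_0|\le C\delta^2$, while Hoffman's bound gives $\delta^2\le C(\norm\tx^2+\norm{R_0}^2+s)$. For small $\epsilon'>0$, the function $\frac12\delta^2+\epsilon'\tx^TR_0$ therefore lies between $\delta^2/4$ and $\delta^2$, and its derivative is at most $-c\delta^2$. This proves (a).

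(b) Choose $T\ge0$ with $\Gamma\ee^{-(\sigma'-\sigma)T}\le1$. Set
\[
U(z)=\max_{0\le t\le T}\ee^{\sigma t}\delta(S_tz),\qquad C_0=\ee^{\sigma T}.
\]
By nonexpansiveness, $U$ is $C_0$-Lipschitz and $\delta\le U\le C_0\delta$. For $z\in\mathcal B$, the choice of $T$ gives $\ee^{\sigma t}\delta(S_tz)\le U(z)$ for all $t\ge0$. Hence $U(S_hz)\le\ee^{-\sigma h}U(z)$. Combine this with \eqref{incr} and let $h\downarrow0$.
\end{proof}

\begin{remark}\label{rc}
Since $Z_c$ is compact, Lemma \ref{flow}(a) applies to a neighborhood $\{\delta\le\epsilon\}$ of it. It also shows that each bounded set enters this neighborhood in bounded time, with $\delta$ nonincreasing. So Definition \ref{rate} needs checking only near $Z_c$, and $\rho_c>0$.

If no constraint is active, a solution of \eqref{central} starting close to $Z_c$ has $\theta=0$ for $t\ge1$ and then follows the gradient flow of $\bar f$. In that case $\rho_c\ge\mu$. If also $\bar f$ is $C^2$, linearization gives $\rho_c=\lambda_{\min}(\nabla^2\bar f(y^*))$.
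\end{remark}

Along \eqref{adpdd}, the pair $(\bar x,\theta)$ solves case (C) with $u_1=(I-\Pi)(p(\bar x,\theta)-p(x,\theta))$ and $u_3=g(x)-g(\bar x)$. Thus $\norm u\le C\norm\xi$. For each $\sigma\in(0,\rho_c)$, Lemma \ref{flow}(b) and \eqref{basic} provide $U=U(\bar x,\theta)$ with
\begin{equation}\label{U}
\begin{gathered}
\dist((\bar x,\theta),Z_c)\le U\le C,\qquad\dot U\le-\sigma U+C\norm\xi,\\
\norm\tx+\norm\Delta+\norm{\dot r}\le C(U+\norm\xi).
\end{gathered}
\end{equation}

\begin{proposition}\label{convexp}
If every $f_i$ is convex, then $\chi>0$ for every solution of \eqref{adpdd}.
\end{proposition}
\begin{proof}
Put $\hat\alpha=L_\infty^\dagger L\alpha$, so that $L_\infty\hat\alpha=L\alpha$. Then $(x,\hat\alpha,\theta)$ is a bounded solution of case (F) with $N=L_\infty$ and
\[
u_1=(L_\infty-L)\tx,\qquad u_2=L_\infty^\dagger\dot L\alpha+L_\infty^\dagger(L^2-L_\infty^2)\tx,\qquad u_3=0.
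\]
By Proposition \ref{conv}, $\delta\to0$ and $L\to L_\infty$. Since $\tx$ and $\dot x$ are $O(\delta)$, one has $\dot L=O(\delta^2)$. So $u=o(\delta)$, and Lemma \ref{flow}(b) gives $\dot U\le-(\sigma-o(1))U$ for some $\sigma>0$.
\end{proof}

\begin{remark}
In \eqref{adpdd}, the inactive multipliers vanish after a finite time. The velocities of $\alpha$ and of the active multipliers are $O(\norm\tx)$. Hence, whenever $\chi>0$, the dual variables converge with exponent at least $\chi$.
\end{remark}

\subsection{Accelerated convergence using ADPDD}
Call an initial state \emph{spread} if the edges with $e_{iq}(0)\ne0$ form a connected spanning subgraph. This holds whenever neighbors start at distinct points, and so for almost every $x(0)$.

\begin{proposition}\label{growth}
Along \eqref{adpdd}, every edge with $e_{iq}(0)\neq0$ satisfies
\begin{equation}\label{lower}
a_{iq}^\infty\ge\max\Big\{a_{iq}(0)+d_{iq}\norm{e_{iq}(0)}^2,\ \ a_{iq}(0)\exp\Big(\frac{d_{iq}\norm{e_{iq}(0)}^4}{8B^2}\Big)\Big\}.
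\end{equation}
For a spread initial state and a common gain $d_{iq}=d\ge1$, there is $t_0$ independent of $d$ such that
\[
c\,\ee^{cd}\le\lambda_2(L(t_0))\le\lambda_2(L_\infty)\le C\ee^{Cd}.
\]
\end{proposition}
\begin{proof}
Let $D(\tau)=2\int_0^\tau\norm{e_{iq}}\norm{\dot e_{iq}}$, so that $D(\tau)\ge\norm{e_{iq}(0)}^2-\norm{e_{iq}(\tau)}^2$. The weight law gives $d_{iq}D(\tau)\le a_{iq}(\tau)-a_{iq}(0)$. The Cauchy--Schwarz inequality and Proposition \ref{bounded} give
\begin{equation}\label{cs}
D(\tau)^2\le4\int_0^\tau a_{iq}\norm{e_{iq}}^2\int_0^\tau\frac{\norm{\dot e_{iq}}^2}{a_{iq}}\le\frac{8B^2}{d_{iq}}\log\frac{a_{iq}(\tau)}{a_{iq}(0)}.
\end{equation}
Letting $\tau\to\infty$ proves \eqref{lower}.

Let $\epsilon$ be the smallest nonzero value of $\norm{e_{iq}(0)}^2$. Since $\int\norm e^2\le C$, there is $\tau\le t_0:=2C/\epsilon$ with $\norm{e(\tau)}^2\le\epsilon/2$. By \eqref{cs}, $a_{iq}(t_0)\ge a_{iq}(0)\exp(d\epsilon^2/(32B^2))$ on a connected spanning subgraph. This gives the lower bound on $\lambda_2$. The upper bound follows from Proposition \ref{conv}.
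\end{proof}

\begin{remark}
The exponential growth is due to the derivative term introduced in \cite{source}. For the classical law $\dot a_{iq}=d\norm{e_{iq}}^2$, Proposition \ref{bounded} still holds. It gives $(a^\infty_{iq})^2\le a_{iq}(0)^2+4dB^2$, so the weights are only $O(\sqrt d)$.
\end{remark}

\begin{theorem}\label{accel}
Fix a spread initial state and $\rho\in(0,\rho_c)$. There are $d_0$ and $C$ such that, for every common gain $d\ge d_0$, the solution of \eqref{adpdd} satisfies
\[
\norm{x(t)-x^*}\le C\ee^{-\rho t}\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
Fix $\sigma\in(\rho,\rho_c)$ and take $U$ from \eqref{U}. Take $t_0$ from Proposition \ref{growth} and put $\lambda=\lambda_2(L(t_0))$. Then $\lambda\to\infty$ and $d/\lambda^2\to0$ as $d\to\infty$. Assume $\lambda\ge1$, and note that $\lambda_2(L(t))\ge\lambda$ for $t\ge t_0$.

The variable $\eta=L^\dagger R=\Pi\alpha+L^\dagger r$ lies in $\mathcal C^\perp$ and has norm at most $C$. It satisfies
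\begin{equation}\label{fast}
\dot\xi=-L\xi-L\eta-\Pi\Delta,\qquad\dot\eta=L\xi+L^\dagger(\dot r-\dot LL^\dagger r).
\end{equation}
For a symmetric matrix $N$, define
\[
Q_N=\xi^TN\xi+\xi^TN\eta+\eta^TN\eta=\tfrac12\big(\xi^TN\xi+\eta^TN\eta+(\xi+\eta)^TN(\xi+\eta)\big).
\]
The second expression shows that $Q_L\ge\lambda Q_I$ and $Q_{L^2}\ge\lambda Q_L$ for $t\ge t_0$.

\emph{Step 1: the variables $\xi$ and $\eta$ become small.} By \eqref{fast} and \eqref{basic},
\[
\ddt Q_I\le-Q_L+C\big(1+\norm{\ddt L^\dagger}\big)\sqrt{Q_I}.
\]
By \eqref{bv}, $\int_{t_0}^\infty\norm{\ddt L^\dagger}\le nl/\lambda$. Hence
\begin{equation}\label{small}
\sqrt{Q_I(t)}\le C\ee^{-\lambda(t-t_0)/2}+C/\lambda\le C/\lambda\qquad(t\ge t_0+1).
\end{equation}

\emph{Step 2: the motion of the weights is absorbed.} From \eqref{fast},
\[
\ddt Q_L=-Q_{L^2}-(2\xi+\eta)^TL\Delta+(\xi+2\eta)^T\dot r+Q_{\dot L}-(\xi+2\eta)^T\dot LL^\dagger r.
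\]
Let $t\ge t_0+1$. By \eqref{U} and Young's inequality, the second and third terms together are at most $\frac14Q_{L^2}+C(U^2+\norm\xi^2)$. Here $\norm\xi^2\le2Q_{L^2}/\lambda^2$. By \eqref{small} and $\norm{L^\dagger}\le1/\lambda$, the last two terms are at most $C\norm{\dot L}/\lambda^2$. Moreover,
\[
\norm{\dot L}\le Cd\,(\norm\xi^2+\norm{\dot\xi}^2)\le Cd\,(Q_{L^2}+U^2).
\]
Since $d/\lambda^2\to0$, for all large $d$,
\[
\ddt Q_L\le-\tfrac12Q_{L^2}+C_1U^2\le-\tfrac\lambda2Q_L+C_1U^2,
\]
with $C_1$ independent of $d$.

\emph{Step 3: interconnection.} By \eqref{U} and $\norm\xi^2\le2Q_L$,
\[
\ddt U^2\le-(\sigma+\rho)U^2+C_2Q_L,
\]
with $C_2$ independent of $d$. Let $\epsilon=(\sigma-\rho)/C_1$ and $F=U^2+\epsilon Q_L$. Once $\lambda\ge4\rho+2C_2/\epsilon$, it follows that $\dot F\le-2\rho F$ for $t\ge t_0+1$.

For $t\ge t_0$ one has $\eta^TL\eta=R^TL^\dagger R\le2R^TMR$. Thus \eqref{RMR} and Proposition \ref{bounded} give $\int_{t_0}^\infty Q_L\le C$. So $F(t_1)\le C$ for some $t_1\in[t_0+1,t_0+2]$. For $t\ge t_1$, this yields $\norm\tx^2\le CF\le C\ee^{-2\rho t}$. Proposition \ref{bounded} covers $t\le t_0+2$.
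\end{proof}

When no constraint is active, the gap between $\rho$ and $\rho_c$ closes at a finite gain.

\begin{theorem}\label{exact}
Suppose that the $f_i$ are $C^2$ and no constraint is active. If a solution of \eqref{adpdd} has $\lambda_2(L_\infty)\ge5\kappa$, then $\chi\ge\rho_c$. By \eqref{lower}, this holds in particular if $d_{iq}\norm{e_{iq}(0)}^2\ge5\kappa/\lambda_{\mathcal G}$ on every edge.
\end{theorem}
\begin{proof}
Put $H=\nabla^2f(x^*)$, $N=L_\infty$ and $\lambda=\lambda_2(N)$. Then $\norm H\le\kappa$. By Remark \ref{rc}, $\rho_c\le\kappa$ and $\psi^TH\psi\ge\rho_c\norm\psi^2$ on $\mathcal C$.

After a finite time $\theta=0$, and $r=\nabla f(x^*)\in\mathcal C^\perp$ is constant. With $\eta$ as in \eqref{fast}, the state $z=(\tx,\eta)\in\R^{nl}\times\mathcal C^\perp$ tends to zero, and $\dot L=O(\norm z^2)$. Hence
\[
\dot z=Jz+o(\norm z),\qquad J=\begin{bmatrix}-H-N&-N\\N&0\end{bmatrix}.
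\]
It suffices to show that $J$, on this space, has no eigenvalue $\zeta$ with $\operatorname{Re}\zeta>-\rho_c$. A quadratic Lyapunov function for $J+\rho I$ then gives $z=O(\ee^{-\rho t})$ for each $\rho<\rho_c$.

Suppose that $\zeta$ is such an eigenvalue, and let $\psi$ be the first block of an eigenvector. Since $N$ is injective on $\mathcal C^\perp$, $\psi\ne0$. If $\zeta=0$, then $\psi\in\mathcal C$ and $H\psi\in\mathcal C^\perp$, which is impossible. Hence
\[
\mathcal T\psi=0,\qquad\mathcal T=\zeta I+H+N+N^2/\zeta.
\]
Write $\psi_1=\Pi\psi$ and $\psi_0=\psi-\psi_1$. Take $\psi$ real when $\zeta$ is real.

If $\zeta>0$, use $\psi^TH\psi\ge\rho_c\norm{\psi_0}^2-2\kappa\norm\psi\norm{\psi_1}$ and $\zeta\norm\psi^2+\norm{N\psi}^2/\zeta\ge2\lambda\norm\psi\norm{\psi_1}$. These give $\psi^T\mathcal T\psi>0$, a contradiction.

If $-\rho_c<\zeta<0$, then $N^2/|\zeta|\succeq5N$. This gives the contradiction
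\[
0=(\psi_0-\psi_1)^T\mathcal T\psi=\psi_0^T\mathcal T\psi_0-\psi_1^T\mathcal T\psi_1\ge(\rho_c+\zeta)\norm{\psi_0}^2+(4\lambda-\kappa)\norm{\psi_1}^2>0.
\]

If $\zeta$ is not real, the imaginary part of $\bar\psi^T\mathcal T\psi=0$ gives $\norm{N\psi}=|\zeta|\norm\psi$. Also
\[
(\zeta^2I+\zeta N+N^2)\psi_1=-\zeta\,\Pi H\psi.
\]
For an eigenvalue $\ell\ge5\kappa$ of $N$, the roots of $X^2+\ell X+\ell^2$ are $\ell(-1\pm\mathrm i\sqrt3)/2$. Both are at distance at least $\ell/2-\kappa\ge3\kappa/2$ from $\zeta$, and one is at distance at least $\sqrt3\,\ell/2$. Therefore $\frac{3\sqrt3}{4}\kappa\norm{N\psi}\le\kappa|\zeta|\norm\psi$. Since $3\sqrt3>4$, this is again a contradiction.
\end{proof}

\begin{proposition}\label{sharp}
Let $f_i(y)=\frac\mu2\norm{y-b_i}^2$ and $m=0$, so that $\kappa=\mu=\rho_c$. On every graph, and for every law governing the weights in \eqref{adpdd}, one has $\chi\le\rho_c$ whenever $\bar x(0)\ne x^*$. If the weights are constant and $\lambda=\lambda_2(L)<\kappa$, then $\chi\le2\lambda^2/(\mu+\lambda)<\rho_c$ for almost all initial states.
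\end{proposition}
\begin{proof}
Since $(I-\Pi)L=0$, one has $\bar x(t)-x^*=\ee^{-\mu t}(\bar x(0)-x^*)$. This proves the first claim. With constant weights the system is linear, and the modes belonging to $\lambda$ have characteristic polynomial $\zeta^2+(\mu+\lambda)\zeta+\lambda^2$. For $\lambda<\mu$ its roots are real and negative, and both appear in $x$. Their product is $\lambda^2$, and one has modulus at least $(\mu+\lambda)/2$. This proves the second claim.
\end{proof}

Thus $\rho_c$ is the best rate that can be guaranteed, and the eigenvalue bound behind Theorem \ref{exact} needs a threshold of order $\kappa$. The formula for $\bar x$ also holds when $\alpha$ is frozen. It therefore rules out the rate $\mu+\lambda_2(L)$ stated in \cite[Proposition 2.11]{source}.

\subsection{Prescribed rates for all gains and initial states}
Theorem \ref{accel} needs a spread initial state and a gain $d_0$ that depends on the network. Both requirements disappear after two changes. The term $L\alpha$ is replaced by an integral state, whose equilibrium does not move with the weights, and the weight law is exponentially weighted. For $k>\rho\ge0$, consider
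\begin{equation}\label{mod}
\begin{aligned}
\dot x&=-p(x,\theta)-Lx-v,\qquad\dot v=kLx,\quad v(0)=0,\qquad\dot\theta=[g(x)]^+_\theta,\\
\dot a_{iq}&=d_{iq}\,\ee^{2(\rho+1/a_{iq})t}\big(\norm{e_{iq}}^2+\norm{\dot e_{iq}}^2\big).
\end{aligned}
\end{equation}
Agent $i$ needs only its own data, the time, and $x_q,\dot x_q$ from its neighbors. One may always take $k=\rho+1$ and $d_{iq}=1$.

\begin{theorem}\label{presc}
For all $x(0)$, $\theta(0)\ge0$, $a_{iq}(0)>0$ and $d_{iq}>0$, the solution of \eqref{mod} exists for all $t\ge0$. The state $(x,v,\theta)$ converges exponentially to $(x^*,-p(x^*,\theta^\infty),\theta^\infty)$ for some $\theta^\infty\in\Theta$. Moreover:
\begin{itemize}
\item[(a)] If $\rho<\rho_c$, in particular if $\rho=0$, then the weights are bounded and $\chi>\rho$.
\item[(b)] If $\rho\ge\rho_c$, then $\chi\ge\rho_c$.
\end{itemize}
\end{theorem}
\begin{proof}
Constants in this proof may depend on the solution.

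\emph{Step 1: boundedness of $x$ and $\theta$.} The vector $v$ stays in $\mathcal C^\perp$. Lemma \ref{diss}, \eqref{W} and $\ddt L^\dagger\preceq0$ show that
\[
\tfrac12\norm\tx^2+\tfrac1{2k}(v+p^*)^TL^\dagger(v+p^*)+\tfrac12\norm{\theta-\theta^*}^2+W
\]
is nonincreasing. So $x$ and $\theta$ are bounded on the maximal interval $[0,T)$. The equations for $\bar x$ and $\theta$ are the same as in \eqref{adpdd}. Hence \eqref{basic} and \eqref{U} hold.

\emph{Step 2: a weighted inequality.} Let $0<\sigma<\min\{\rho_c,k\}$, and choose $\sigma<\sigma_1<\sigma_2<\min\{\rho_c,k\}$. Take $U$ from \eqref{U} with rate $\sigma_2$. For $w=v+\Pi r+k\xi$, direct computation gives
\begin{equation}\label{normal}
\dot\xi=-L\xi+k\xi-w-\Pi\Delta,\qquad\dot w=-kw+k^2\xi+\Pi(\dot r-k\Delta).
\end{equation}
The weights do not appear in the second equation. It gives $\ddt\norm w\le-k\norm w+C(U+\norm\xi)$. For small $\epsilon>0$, the function $Y=U+\epsilon\norm w$ therefore satisfies $\dot Y\le-\sigma_1Y+C\norm\xi$.

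Put $F=Y^2+\norm\xi^2$. By \eqref{normal} and Young's inequality, there is $K_1$ such that
\[
\dot F\le-2\sigma_1Y^2+CY\norm\xi+C\norm\xi^2-2x^TLx\le-(\sigma+\sigma_1)F-2x^TLx+K_1\norm e^2.
\]
Consequently,
\begin{equation}\label{key}
\ddt(\ee^{2\sigma t}F)+\ee^{2\sigma t}\big((\sigma_1-\sigma)F+x^TLx\big)\le\sum_{\mathcal E}(K_1-a_{iq})_+\,\ee^{2\sigma t}\norm{e_{iq}}^2.
\end{equation}
Equation \eqref{normal} and $\norm{L\xi}^2\le2\Lambda x^TLx$ also give
\begin{equation}\label{vel}
\norm e^2+\norm{\dot e}^2\le C\Lambda\,(F+x^TLx).
\end{equation}

\emph{Step 3: global existence.} If $T<\infty$, the right side of \eqref{key} is bounded by Step 1. Then $F$ is bounded, hence so is $v$, and $x^TLx$ is integrable. The exponential factors in \eqref{mod} are bounded on $[0,T)$, so $\dot\Lambda/\Lambda$ is integrable by \eqref{vel}. The whole solution is then bounded, which contradicts $T<\infty$.

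\emph{Step 4: the rate.} Let $\mathcal E_b$ be the set of edges whose weights have finite limits. In case (a), choose $\sigma\in(\rho,\min\{\rho_c,k\})$ with $\sigma\le\rho+1/a_{iq}^\infty$ on $\mathcal E_b$. In case (b), choose any $\sigma\in(0,\rho_c)$. Apply Step 2 with this $\sigma$.

On $\mathcal E_b$, the function $\ee^{2\sigma t}\norm{e_{iq}}^2$ is at most $\dot a_{iq}/d_{iq}$, and so is integrable. On every other edge, $(K_1-a_{iq})_+$ vanishes after a finite time. The right side of \eqref{key} is thus integrable, and
\begin{equation}\label{fin}
\sup_{t\ge0}\ee^{2\sigma t}F<\infty,\qquad\int_0^\infty\ee^{2\sigma t}(F+x^TLx)<\infty.
\end{equation}
So $U$, $\xi$, $w$ and $\tx$ are $O(\ee^{-\sigma t})$, which proves both bounds on $\chi$. Active multipliers have velocity $O(\norm\tx)$, and inactive ones are at most $U$. Hence $\theta$ converges at rate $\sigma$, and its limit lies in $\Theta$ because $U\to0$. Then $v=w-\Pi r-k\xi$ converges at rate $\sigma$ to $-p(x^*,\theta^\infty)$.

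\emph{Step 5: bounded weights in case (a).} On an edge outside $\mathcal E_b$, eventually $\rho+1/a_{iq}\le\sigma$. By \eqref{vel} and \eqref{fin}, $\dot a_{iq}/\Lambda$ is integrable. On $\mathcal E_b$, $\dot a_{iq}$ itself is integrable. So $\dot\Lambda/\Lambda$ is integrable, and $\Lambda$ is bounded.
\end{proof}

The average $\bar x$ in Proposition \ref{sharp} obeys the same equation under \eqref{mod}. The number $\rho_c$ in Theorem \ref{presc} therefore cannot be replaced by a larger one.

\subsection{Robustness with respect to exogenous inputs}
A trade-off between acceleration and robustness is suggested in \cite{source}. For disturbances in the primal equation, the worst-case $L_2$-gain shows no such trade-off.

\begin{proposition}\label{robust}
Add a locally Lipschitz disturbance $\omega\in L_2$ to $\dot x$ in \eqref{adpdd}. The solution is global and its weights are bounded. For every $\gamma>1/\mu$,
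\[
\norm\tx_{L_2}^2\le\gamma^2\norm\omega_{L_2}^2+C_\gamma,
\]
where $C_\gamma$ is independent of $\omega$ and nonincreasing in the gains. For the costs of Proposition \ref{sharp}, no such bound holds with $\gamma<1/\mu$.
\end{proposition}
\begin{proof}
Choose $\nu\in(0,\mu)$ and $\epsilon\in(0,1)$ with $\gamma^2\nu^2(1-\epsilon)\ge1$, and form $V$ with this $\nu$. Inequality \eqref{Vdot} acquires the term $\tx^T\omega\le\frac\nu2\norm\tx^2+\frac1{2\nu}\norm\omega^2$. Let $\bar V$ be the maximum of $V$ on $[0,t]$. Since $\Phi\sqrt{2\bar V}\le\epsilon\bar V+\Phi^2/(2\epsilon)$, for $\tau\le t$ one has
\[
V(\tau)+\int_0^\tau\big(\tfrac\nu2\norm\tx^2+s+\tfrac12x^TLx\big)\le E+\epsilon\bar V,\qquad E=V(0)+\frac{\norm\omega_{L_2}^2}{2\nu}+\frac{\Phi^2}{2\epsilon}.
\]
Both $\bar V$ and the integral are therefore at most $E/(1-\epsilon)$. This gives the estimate. The proof of the bound on $\Lambda$ in Proposition \ref{conv} applies with the square-integrable function $\Delta-\omega$ in place of $\Delta$.

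In the example, $\bar x-x^*$ is the response of the filter $1/(\zeta+\mu)$ to $(I-\Pi)\omega$. This filter has gain $1/\mu$.
\end{proof}

\section{Applications and examples}\label{examples}
\subsection{Distributed least squares}
Let $f_i(y)=\frac12\norm{A_iy-b_i}^2$, and suppose that the stacked matrix $A$ has full column rank. Then $\kappa=\max_i\norm{A_i}^2$ and $\rho_c=\lambda_{\min}(A^TA)/n$. In the experiment of \cite{source}, four agents on a cycle hold blocks of size $25\times80$, so no local cost is strongly convex. Proposition \ref{convexp} still gives exponential convergence for every gain. Here $\lambda_{\mathcal G}=2$. If neighbors start at least a unit distance apart, Theorem \ref{exact} gives $\chi\ge\rho_c$ for every $d\ge5\kappa/2$.

\subsection{Box-constrained distributed least squares}
Suppose that every agent also imposes the same box with nonempty interior, written with quadratic inequalities as in \cite{source}. If a bound is active, its $n$ copies coincide on $\mathcal C$. The linear independence condition of \cite{tang} then fails, but Assumption \ref{ass} holds. Proposition \ref{convexp} and Theorems \ref{accel} and \ref{presc} apply.

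\subsection{Example 1: a long path}
Take the costs of Proposition \ref{sharp} with $\mu=1$, on a path with $n\ge4$ agents and unit initial weights. Then $\lambda_2\le\pi^2/n^2$, so the DPDD has $\chi\le2\pi^4/n^4$ for almost all initial states. The dynamics \eqref{mod} with $\rho=0.99$ and $k=d_{iq}=1$ has bounded weights and $\chi>0.99$, for every $n$ and every initial state.

\subsection{Example 2: a nonconvex agent}
Let $n=2$, $l=1$, $f_1(y)=2y^2$ and $f_2(y)=-y^2$, with no constraints. Then $\rho_c=\mu=1$ and $\kappa=4$. With the constant weight $a_{12}=1$, the dynamics of $(x,\Pi\alpha)$ has characteristic polynomial $\zeta^3+4\zeta^2-2\zeta+4$. The negative coefficient forces a root in the open right half-plane, so almost every solution diverges. Started from the same weight, the ADPDD converges for every $d>0$, and $\chi\ge1$ once $d\,|e_{12}(0)|^2\ge9$.

\section{Conclusions}\label{concl}
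Adaptive synchronization can remove the effect of the network on the convergence rate, with bounded weights, nonconvex local costs and degenerate constraints. The best rate it can guarantee is the centralized one. The original ADPDD approaches this rate as the gain grows, and reaches it at a finite gain when the costs are $C^2$ and no constraint is active. The modified law achieves any smaller prescribed rate for all gains and initial states.

Two questions remain open. The first is whether the unmodified ADPDD is always exponentially convergent when local costs are nonconvex and the gain is small. The second is whether a local weight law can reach exactly $\rho_c$ with bounded weights and no prior information. All rates here refer to continuous time. Large weights make the equations stiff, and no claim is made about discretizations or persistent noise.

\end{document}
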